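# Prediction without Correction: Nearly Constant Multivariate Step Sizes Solve Lipschitz Monotone Equations at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for a monotone equation $g(x)=0$ usually supplement the step $x_{k+1}=x_k-D_kg(x_k)$ with a projection, an extrapolation, or an anchor. This paper shows that nothing need be added if $D_k$ is an adaptive positive diagonal matrix, even when its entries differ from a common base step by at most an arbitrarily small fraction $\delta$. Suppose that the solution set is nonempty and at distance $R$ from $x_0$. (1) If $g$ is merely continuous, a rule with diminishing base step converges to a solution, with no line search. (2) If $g$ has a known Lipschitz constant $L$, a rule with constant base step gives $\|g(x_k)\|=O(LR/(\delta^2k))$ in every dimension. For fixed $\delta$ this is the optimal order. (3) Under an error bound with an unknown constant $\mu$, the same rule reduces the distance to the solution set by a factor $\varepsilon$ in $O(\delta^{-2}(L/\mu)\log(2/\varepsilon))$ steps. (4) Among iterations with constant base step, the factor $\delta^{-2}$ is necessary in both bounds. The absolute constants are large, and no practical speedup is claimed. Applications to gradient descent-ascent and complementarity problems are given.

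## 1. Introduction

We study the system

$$g(x)=0,\tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $\langle g(x)-g(x'),x-x'\rangle\ge0$ for all $x,x'$. Its solution set $S$ is assumed nonempty throughout.

Such systems describe saddle points of convex-concave functions and, after reformulation, monotone complementarity problems. The simplest iteration, $x_{k+1}=x_k-h_kg(x_k)$, fails on a plane rotation for every choice of the scalars $h_k$. Korpelevich [1] and Popov [2] repaired it by extrapolation. Solodov and Svaiter [3] used a projection onto a separating hyperplane, which Zhang and Zhou [4] combined with spectral steps. Anchoring, which goes back to Halpern [5], gives $\|g(x_k)\|=O(LR/k)$ for $L$-Lipschitz maps [6, 7]. No deterministic method based on values of $g$ has a better dimension-free order [6]. Restarts give the optimal linear rate under an error bound; see [8] for linear programming.

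Yu, Niu, Ma, and Song [9] gave each coordinate its own step size in a *prediction* step and used the hyperplane projection as a *correction*. They observed that the predicted points were usually better than the corrected ones. Their best-performing variants omit most corrections and have no convergence proof. This raises the question studied here: can multivariate step sizes do the work of the correction, and at what cost?

There is some earlier work on the power of step sizes. Bowling and Veloso [10] made gradient play converge in two-player, two-action games by switching between two positive learning rates. Banerjee and Peng [11] based the switch on the gradient and its change. Shugart and Altschuler [12] proved that gradient descent-ascent converges on smooth convex-concave problems with schedules containing negative steps, and that nonnegative schedules fixed in advance fail. For general convex-concave functions their guarantee concerns the best iterate and has the order of the extragradient method. They also explain why their construction does not extend to general monotone maps. Wu et al. [13] obtained nearly optimal rates from step size schedules, but retained the extragradient step.

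We consider the pure prediction iteration

$$x_{k+1}=x_k-h_k\operatorname{diag}\{d_k^1,\dots,d_k^n\}\,g(x_k),\qquad |d_k^i-1|\le\delta,\tag{2}$$

with *base step* $h_k$ and *spread* $\delta\in(0,1/4]$. Let $R=\operatorname{dist}(x_0,S)$. For $L$-Lipschitz $g$, our main result gives a rule with a constant base step proportional to $\delta/L$ such that

$$\|g(x_k)\|\le \frac{CLR}{\delta^2k}\exp\Big(-\frac{c\,\delta^2\mu k}{L}\Big),\qquad k\ge1.\tag{3}$$

Here $C,c>0$ are absolute constants, and $\mu\ge0$ is any number with $\mu\operatorname{dist}(x,S)\le\|g(x)\|$ on a suitable ball. The rule does not use $\mu$, and $d_k^i$ depends only on the current and past values of the $i$th component of $g$. Thus steps that never differ from one constant by more than one percent attain the optimal order, although constant steps can diverge.

Section 2 proves global convergence for continuous $g$ and then proves (3). Section 3 shows that the dependence on $\delta$ is sharp for constant base steps. Section 4 contains applications, and Section 5 concludes.

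## 2. Adaptive Prediction Methods

Write $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $\gamma=\delta/4\le1/16$. A superscript $i$ denotes a component. Products, absolute values, and inequalities of vectors are componentwise. Both of our methods have the form

$$x_{k+1}=x_k-h_k(g_k+\gamma u_k),\qquad |u_k|\le\tfrac94|g_k|.\tag{4}$$

This is (2) with $d_k^i=1+\gamma u_k^i/g_k^i$, where $d_k^i=1$ if $g_k^i=0$. Each method evaluates $g$ once per iteration and stores a fixed number of vectors.

### 2.1. Continuous Equations

The first rule takes longer steps just after a component of $g$ changes sign, and shortens them while the sign persists. Its memory variable follows Dahl's model of friction [14].

**Algorithm 1.** Choose $x_0$ and $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Put $e_0=0$. For $k=0,1,\dots$, do the following.

*Step 1.* Set $h_k=\alpha_k/\max\{1,\|g_k\|\}$ and $u_k=g_k-|g_k|e_k$.

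*Step 2 (prediction).* Compute $x_{k+1}$ by (4).

*Step 3.* Set $e_{k+1}=e_k+h_ku_k$.

The number $e_{k+1}^i$ is a convex combination of $e_k^i$ and $\operatorname{sign}g_k^i$. Hence $|e_k^i|\le1$ and $|u_k|\le2|g_k|$.

**Theorem 2.** *If $g$ is continuous and monotone and $S\ne\emptyset$, the iterates of Algorithm 1 converge to a point of $S$.*

*Proof.* Let $w_k=x_k+\gamma e_k$, so that $w_{k+1}=w_k-h_kg_k$. For $\bar x\in S$, put $\mathcal F_k=\|w_k-\bar x\|^2+\gamma\|e_k\|^2$. When the squares are expanded, the terms in $\langle g_k,e_k\rangle$ cancel. Since $\langle g_k,x_k-\bar x\rangle\ge0$, we get

$$\mathcal F_{k+1}\le\mathcal F_k-2\gamma h_k\sum_i|g_k^i|(e_k^i)^2+2\alpha_k^2.$$

Therefore $\mathcal F_k$ converges, $\{x_k\}$ is bounded, and

$$\sum_kh_k|g_k^i|(e_k^i)^2<\infty\quad\text{for every }i.\tag{5}$$

By continuity $\{g_k\}$ is bounded. So $\sum h_k=\infty$, and $\|x_{k+1}-x_k\|\le Mh_k$ for some $M>0$. Moreover,

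$$|(e_{k+1}^i)^3-(e_k^i)^3|\le6h_k|g_k^i|(e_k^i)^2+20\alpha_k^2,$$

so $e_k$ converges to some $\bar e$.

Suppose that an accumulation point $\tilde x$ of $\{x_k\}$ has $g^i(\tilde x)\ne0$. Choose $\rho,\beta>0$ such that $g^i$ has constant sign and $|g^i|\ge\beta$ within distance $2\rho$ of $\tilde x$. Take any of the infinitely many $k$ with $\|x_k-\tilde x\|\le\rho$. Let $k'$ be the first index with $\sum_{l=k}^{k'-1}h_l\ge\rho/M$. Then $x_k,\dots,x_{k'-1}$ lie within $2\rho$ of $\tilde x$, and

$$\sum_{l=k}^{k'-1}h_l|g_l^i|\ge\beta\rho/M.$$

If $\bar e^i\ne0$, this contradicts (5). If $\bar e^i=0$, it gives $|e_{k'}^i-e_k^i|\ge\beta\rho/(2M)$ for all large such $k$, which contradicts the convergence of $e_k$. Hence every accumulation point is in $S$.

Let $\bar x,\bar x'$ be two accumulation points. Subtracting their sequences $\mathcal F_k$ shows that $\langle w_k,\bar x-\bar x'\rangle$ converges. Since $e_k$ converges, so does $\langle x_k,\bar x-\bar x'\rangle$. Its limits along the two subsequences agree, so $\bar x=\bar x'$. □

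Thus the global convergence conclusion of [9, Theorem 4] can be reached with no correction step.

### 2.2. Lipschitz Continuous Equations

For $a\ge0$, define

$$\operatorname{clip}(t;a)=\max\{-a,\min\{t,a\}\},\qquad
\operatorname{cut}(t;a)=\begin{cases}t,&|t|\le a,\\0,&|t|>a,\end{cases}$$

and let $\varphi(t,r)=\operatorname{clip}(t-r;2|t|)$. These three functions act on vectors componentwise.

**Algorithm 3.** Choose $x_0$ and $h>0$. Put $\omega=\gamma/9$, $\theta=\gamma/32$, $\tau_k=16/\gamma+\theta k$, and $e_0=q_0=b_0=0$. For $k=0,1,\dots$, do the following.

*Step 1.* Set $r_k=e_k/\tau_k$ and

$$a_k=\varphi(g_k,r_k),\qquad m_k=\operatorname{cut}(b_k;\gamma|g_k|/8),\qquad u_k=a_k+q_k+m_k/\gamma.$$

*Step 2 (prediction).* Set $x_{k+1}=x_k-hv_k$, where $v_k=g_k+\gamma u_k$.

*Step 3.* Evaluate $g_{k+1}$ and set

$$e_{k+1}=e_k+u_k,\qquad q_{k+1}=\operatorname{cut}(q_k+y_k;|g_{k+1}|/8),\qquad b_{k+1}=b_k+\omega(y_k-b_k).$$

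By construction,

$$|q_k|\le\tfrac18|g_k|,\qquad|u_k-a_k|\le\tfrac14|g_k|,\qquad|u_k|\le\tfrac94|g_k|,\tag{6}$$

so the method has the form (2) with $h_k=h$.

The term $m_k$ imitates extrapolation [2], and $a_k$ imitates anchoring [5–7]. The term $q_k$ is reset separately in each coordinate and produces the linear rate. Resetting or clipping a state so that an output keeps the sign of its input is familiar in control [15, 16]. The difficulty here is that all three terms are suppressed wherever a component of $g$ is small, and the resulting losses must be recovered uniformly in $n$.

*Assumption 4.* Let $x^*$ be the solution nearest to $x_0$, and let $R=\|x_0-x^*\|>0$. The monotone map $g$ is $L$-Lipschitz on $\Omega=\{x:\|x-x^*\|\le2R\}$, and

$$\eta:=hL\le2^{-18}\delta=2^{-16}\gamma.$$

This assumption is in force for the rest of the section. Define

$$P(t,r)=\int_0^t\varphi(s,r)\,ds,\qquad\Psi(t,r)=P(t,r)+\frac{r^2}3,\qquad\psi(t,b)=b\operatorname{clip}(t;|b|/\omega).$$

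For vector arguments, $P$, $\Psi$, and $\psi$ denote sums over the components. The function $\varphi$ is $2$-Lipschitz in $t$ and $1$-Lipschitz in $r$, and $|P(t,r)|\le t^2$. For all real $\lambda$, we have $\varphi(\lambda t,\lambda r)=\lambda\varphi(t,r)$ and $P(\lambda t,\lambda r)=\lambda^2P(t,r)$. The following scalar facts are proved in the appendix.

**Lemma 5.** (i) *The derivative $\Psi_r=\partial\Psi/\partial r$ exists. If $|u-\varphi(t,r)|\le|t|/4$, then*

$$u\Psi_r(t,r)-\tfrac23tr\le-\tfrac14|t|\max\{|t|,|r|\}.$$

(ii) *For all real $\alpha,\beta$,*

$$\Psi(t+\alpha,r+\beta)\le\Psi(t,r)+\alpha\varphi(t,r)+\beta\Psi_r(t,r)+\alpha^2+|\alpha\beta|+\tfrac12\beta^2.$$

(iii) *If $\tau>0$, $|u|\le9|t|/4$, and $r'=(\tau r+u)/(\tau+\theta)$, then*

$$|\varphi(t,r')-\varphi(t,r)|\le3|t|/\tau,\qquad|P(t,r')-P(t,r)|\le3t^2/\tau.$$

As in last-iterate analyses of Popov's method [17], we apply monotonicity at points where the algorithm never evaluates $g$. Set

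$$z_k=x_k-\frac{64h}{\omega}b_k,\qquad\xi_k=g(z_k)-g_k,$$

$$\tilde v_k=g_k+\gamma a_k+\gamma q_k,\qquad f_k=y_k-b_k,\qquad j_k=q_k+y_k-q_{k+1}.$$

The vector $j_k$ is the amount discarded by the resets. Finally, let

$$W_k=\tfrac12\|g_k\|^2+\tfrac\gamma2\|q_k\|^2-\psi(g_k,b_k)+\tfrac{32}\omega\|b_k\|^2+\langle\tilde v_k,\xi_k\rangle,$$

$$V_k=W_k+\gamma P(g_k,r_k).$$

**Lemma 6.** *Suppose that $\|x_l-x^*\|\le3R/2$ for all $l\le k$. Then*

$$\tfrac14\|g_l\|^2\le W_l\le\|g_l\|^2,\qquad \tfrac14\|g_l\|^2\le V_l\le\|g_l\|^2\qquad(l\le k+1),\tag{7}$$

*and*

$$V_{k+1}\le W_k+\gamma P(g_k,r_{k+1})-\frac\gamma4\|j_k\|^2+\frac{3\gamma}{\tau_k^2}\|g_k\|^2.\tag{8}$$

*Proof.* For $l\le k$ we have $\|x_{l+1}-x_l\|\le2h\|g_l\|\le3\eta R$. Hence $x_{l+1}\in\Omega$ and $\|y_l\|\le2\eta\|g_l\|$.

By induction, $\|b_l\|\le4\eta\|g_l\|$ for $l\le k+1$. Indeed, this bound at index $l$ gives

$$\|b_{l+1}\|\le4\eta(1-\omega/2)\|g_l\|\le4\eta(1-2\eta)\|g_l\|\le4\eta\|g_{l+1}\|.$$

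Since $64\eta/\omega\le576/2^{16}<1/100$, it follows that $\|z_l-x_l\|\le\eta R$. Thus $z_l\in\Omega$, and

$$\|\xi_l\|\le\tfrac1{100}\|b_l\|\qquad(l\le k+1).\tag{9}$$

Using $|\psi(g_l,b_l)|\le\|b_l\|^2/\omega$ and $\|\tilde v_l\|\le2\|g_l\|$, we obtain

$$\Big|W_l-\tfrac12\|g_l\|^2\Big|\le\Big(\frac\gamma{128}+\frac{528\eta^2}\omega+\eta\Big)\|g_l\|^2\le\tfrac1{16}\|g_l\|^2.$$

Also $\gamma|P(g_l,r_l)|\le\|g_l\|^2/16$. This proves (7).

Next we establish five relations in a single coordinate. We omit the superscript $i$ and write $\Delta X=X_{k+1}-X_k$:

$$\begin{aligned}
g_ky_k&=\tfrac12\Delta(g^2)-\tfrac12y_k^2,\\
q_ky_k&=\tfrac12\Delta(q^2)+\tfrac12j_k^2-\tfrac12y_k^2,\\
f_ky_k&=\tfrac1{2\omega}\Delta(b^2)+(1-\tfrac\omega2)f_k^2,\\
a_ky_k&\ge P(g_{k+1},r_{k+1})-P(g_k,r_{k+1})-2y_k^2-\tfrac94g_k^2/\tau_k^2,\\
m_ky_k&\ge b_k^2-\Delta\psi(g,b)-4|b_kf_k|-\omega f_k^2.
\end{aligned}\tag{10}$$

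The first three follow by expanding squares, using $q_{k+1}j_k=0$ and $b_{k+1}=b_k+\omega f_k$. For the fourth, Lemma 5(iii) gives

$$P(g_{k+1},r_{k+1})-P(g_k,r_{k+1})\le\varphi(g_k,r_{k+1})y_k+y_k^2\le a_ky_k+\frac{3|g_ky_k|}{\tau_k}+y_k^2,$$

and we apply Young's inequality.

For the fifth, we claim that

$$\psi(g_k+b_k,b_k)-\psi(g_k,b_k)\ge b_k^2-m_kb_k.\tag{11}$$

If $m_k=b_k$, the right side vanishes, and the left side is nonnegative because clipping is nondecreasing. Otherwise $m_k=0$ and $|g_k|<8|b_k|/\gamma$. Then both $|g_k|$ and $|g_k+b_k|$ are at most $|b_k|/\omega$, so (11) is an equality. We also have

$$|\psi(g_{k+1},b_k)-\psi(g_k+b_k,b_k)|\le|b_kf_k|,$$

$$|\psi(g_{k+1},b_{k+1})-\psi(g_{k+1},b_k)|\le(|b_k|+|b_{k+1}|)|f_k|\le2|b_kf_k|+\omega f_k^2.$$

Together with (11) and $m_ky_k\ge m_kb_k-|b_kf_k|$, these prove the fifth relation.

Let $\hat v_k=\tilde v_k+m_k+64f_k$, so that $z_{k+1}-z_k=-h\hat v_k$. Monotonicity at $z_k,z_{k+1}$ says that

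$$\langle\hat v_k,y_k\rangle+\langle\hat v_k,\xi_{k+1}-\xi_k\rangle\le0.\tag{12}$$

Bound the first term by adding the relations (10) with weights $1,\gamma,64,\gamma,1$ and summing over the coordinates. The second term equals $\Delta\langle\tilde v,\xi\rangle-X$, where

$$X=\langle\tilde v_{k+1}-\tilde v_k,\xi_{k+1}\rangle-\langle m_k+64f_k,\xi_{k+1}-\xi_k\rangle.$$

With $B=\|b_k\|$ and $F=\|f_k\|$, (12) therefore yields

$$V_{k+1}\le W_k+\gamma P(g_k,r_{k+1})-\frac\gamma2\|j_k\|^2+\frac{9\gamma}{4\tau_k^2}\|g_k\|^2-Q+X,\tag{13}$$

where

$$Q=B^2-\tfrac{1+5\gamma}2\|y_k\|^2-4BF+(64-33\omega)F^2.$$

Since $\|y_k\|\le B+F$, $(1+5\gamma)/2\le2/3$, and $33\omega\le1/3$,

$$Q\ge\tfrac13B^2-\tfrac{16}3BF+63F^2\ge\tfrac16B^2+20F^2.$$

It remains to estimate $X$. Lemma 5(iii) gives $|a_{k+1}-a_k|\le2|y_k|+3|g_k|/\tau_k$. As $q_{k+1}-q_k=y_k-j_k$, it follows that

$$\|\tilde v_{k+1}-\tilde v_k\|\le2(B+F)+\gamma\|j_k\|+3\gamma\|g_k\|/\tau_k.$$

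By (9), both $\|\xi_k\|$ and $\|\xi_{k+1}\|$ are at most $(B+F)/100$. Using $\|m_k\|\le B$ and $134BF\le10B^2+449F^2$, we get

$$\begin{aligned}
100X&\le(B+F)\big(4B+130F+\gamma\|j_k\|+3\gamma\|g_k\|/\tau_k\big)\\
&\le15B^2+580F^2+\gamma\|j_k\|^2+2\gamma\|g_k\|^2/\tau_k^2.
\end{aligned}$$

Substituting the bounds for $Q$ and $X$ in (13) proves (8). □

Now let $w_k=x_k+\gamma he_k$, so that $w_{k+1}=w_k-hg_k$. Define

$$\mathcal E_k=\frac{\|w_k-x^*\|^2}{3h^2}+\tau_k^2V_k+\frac\gamma3\|e_k\|^2,\qquad
G_k=\sum_i|g_k^i|\max\{\tau_k|g_k^i|,|e_k^i|\}.$$

**Lemma 7.** *For all $k\ge0$, we have $\|x_k-x^*\|\le3R/2$ and*

$$\mathcal E_{k+1}+\frac\gamma{16}G_k\le\mathcal E_k\le\frac{R^2}{2h^2}.\tag{14}$$

*Proof.* By (7), $h^2\mathcal E_0\le(1/3+256\eta^2/\gamma^2)R^2\le R^2/2$. Suppose that the bounds on $\|x_l-x^*\|$ and $\mathcal E_l$ hold for $l\le k$, so that Lemma 6 applies.

Since $\langle g_k,x_k-x^*\rangle\ge0$,

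$$\frac{\|w_{k+1}-x^*\|^2-\|w_k-x^*\|^2}{3h^2}\le-\frac{2\gamma}3\langle g_k,e_k\rangle+\frac13\|g_k\|^2.\tag{15}$$

Homogeneity of $P$ and (8) give

$$\begin{aligned}
\tau_k^2V_k+\tfrac\gamma3\|e_k\|^2&=\tau_k^2W_k+\gamma\Psi(\tau_kg_k,e_k),\\
\tau_{k+1}^2V_{k+1}+\tfrac\gamma3\|e_{k+1}\|^2&\le\tau_{k+1}^2W_k+\gamma\Psi(\tau_{k+1}g_k,e_{k+1})+4\gamma\|g_k\|^2.
\end{aligned}\tag{16}$$

Apply Lemma 5(ii) at $(\tau_kg_k^i,e_k^i)$ with $\alpha=\theta g_k^i$ and $\beta=u_k^i$. Its quadratic remainder is at most $3(g_k^i)^2$. Also $\Psi_r(\tau_kg_k^i,e_k^i)=\tau_k\Psi_r(g_k^i,r_k^i)$, and Lemma 5(i) applies by (6). Hence

$$\Psi(\tau_{k+1}g_k,e_{k+1})-\Psi(\tau_kg_k,e_k)\le\tfrac23\langle g_k,e_k\rangle-\tfrac14G_k+(2\theta\tau_k+3)\|g_k\|^2.\tag{17}$$

When (15)–(17) are combined, the inner products cancel. Using $W_k\le\|g_k\|^2$, we obtain

$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac\gamma4G_k+\big(\tfrac13+7\gamma+\theta^2+2(1+\gamma)\theta\tau_k\big)\|g_k\|^2.$$

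The bracket is at most $1+4\theta\tau_k\le3\gamma\tau_k/16$, and $G_k\ge\tau_k\|g_k\|^2$. This proves (14).

Finally, $V_{k+1}\ge0$ and $x_{k+1}=w_{k+1}-\gamma he_{k+1}$. The Cauchy–Schwarz inequality gives

$$\|x_{k+1}-x^*\|^2\le3(1+\gamma)h^2\mathcal E_{k+1}\le\tfrac94R^2,$$

which completes the induction. □

For the linear rate, consider the error bound

$$\mu\operatorname{dist}(x,S)\le\|g(x)\|\qquad(x\in\Omega).\tag{18}$$

It is vacuous for $\mu=0$, and taking $x=x_0$ shows that $\mu\le L$. The next lemma says that, when $\mu>0$, the resets in every sufficiently long interval are substantial.

**Lemma 8.** *Let (18) hold with $\mu>0$, and put $T=\lceil5/(h\mu)\rceil$. Then, for every $k$,*

$$J:=\sum_{l=k}^{k+T-1}\|j_l\|^2\ge2^{-12}\|g_k\|^2.$$

*Proof.* Let $p_l=g_l-q_l$, so that $p_{l+1}-p_l=j_l$ and $|g_l|\le\frac87|p_l|$. If $j_l^i\ne0$, then $p_{l+1}^i=g_{l+1}^i$. In that case $|p_{l+1}^i|\le8|j_l^i|$ and $|p_l^i|\le9|j_l^i|$.

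The function $\chi(t)=t|t|$ satisfies

$$\tfrac12(t-s)^2\le|\chi(t)-\chi(s)|\le(|t|+|s|)|t-s|.$$

Thus $|\chi(p_{l+1}^i)-\chi(p_l^i)|\le17(j_l^i)^2$ for all $l$ and $i$. Summing gives

$$\|p_l-p_k\|^2\le34J\qquad(k\le l\le k+T).$$

Suppose that $J<2^{-12}\|g_k\|^2$. Then $p_k\neq0$, and $\|p_l-p_k\|\le\|p_k\|/9$ in this range of $l$. By (6), both $|g_l-p_l|$ and $|v_l-p_l|$ are at most $\frac{17}{64}|g_l|\le\frac13|p_l|$. So all these $g_l$ and $v_l$ lie within distance $\|p_k\|/2$ of $p_k$.

Each of them therefore has norm at least $\|p_k\|/2$ and makes an angle of at most $\pi/6$ with $p_k$. Consequently

$$\langle g_{k+T},v_l\rangle\ge\tfrac14\|g_{k+T}\|\|p_k\|\ge\tfrac7{32}\|g_{k+T}\|\|g_k\|.$$

Let $\bar x$ be the solution nearest to $x_k$. Monotonicity and (18) give

$$0\le\langle g_{k+T},x_{k+T}-\bar x\rangle\le\|g_{k+T}\|\|g_k\|\Big(\frac1\mu-\frac{7hT}{32}\Big)<0,$$

a contradiction. □

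We can now prove the main result.

**Theorem 9.** *Under Assumption 4, the iterates of Algorithm 3 converge to a solution. For every $\mu\ge0$ satisfying (18),*

$$\|g(x_k)\|\le\frac{500R}{\delta hk}\exp\big(-2^{-31}\delta h\mu k\big),\qquad k\ge1.\tag{19}$$

*In particular, $h=2^{-18}\delta/L$ gives (3).*

*Proof.* By (7) and (14),

$$\|g_k\|\le2\sqrt{V_k}\le\frac{\sqrt2R}{h\tau_k}\le\frac{182R}{\delta hk}.\tag{20}$$

This settles the case $\mu=0$.

Let $\mu>0$. From (7), (8), and Lemma 5(iii), for $k\ge1$,

$$V_{k+1}\le V_k+\frac{4\gamma}{\tau_k}\|g_k\|^2-\frac\gamma4\|j_k\|^2\le\Big(1+\frac{512}k\Big)V_k-\frac\gamma4\|j_k\|^2.$$

Put $K=2^{25}T/\gamma$. Iterating $T$ times and using Lemma 8, we obtain, for $k\ge K$,

$$V_{k+T}\le\big(\exp(512T/k)-2^{-14}\gamma\big)V_k\le(1-2^{-15}\gamma)V_k.\tag{21}$$

If $k\ge2K$, let $N=\lfloor k/(2T)\rfloor\ge k/(4T)$. Apply (20) at the index $k-NT\ge k/2$, and then apply (21) $N$ times. This gives

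$$\|g_k\|\le\frac{364R}{\delta hk}\exp(-2^{-16}\gamma N)\le\frac{500R}{\delta hk}\exp\Big(-\frac k{2K}\Big).$$

If $k<2K$, the last bound follows directly from (20), because $182\exp(1)<500$. Since $T\le6/(h\mu)$, we have $1/(2K)\ge2^{-31}\delta h\mu$. This proves (19).

The sequence $\{x_k\}$ is bounded, and its accumulation points are solutions by (20). By (14), $\sum G_k<\infty$, while (6) gives

$$|(e_{k+1}^i)^2-(e_k^i)^2|\le10G_k.$$

So $|e_k^i|$ converges. As $e_{k+1}-e_k\to0$, the sequence $e_k$ itself converges.

Inequality (15) holds with any $\bar x\in S$ in place of $x^*$. The corresponding sequence $\mathcal E_k$ is therefore nonincreasing and nonnegative. Subtracting two such sequences shows that $\langle w_k,\bar x-\bar x'\rangle$ converges for all $\bar x,\bar x'\in S$. As in Theorem 2, there is only one accumulation point. □

With $h=2^{-18}\delta/L$, the method reaches $\|g(x_k)\|\le\varepsilon$ in $O(\delta^{-2}LR/\varepsilon)$ steps. If $\mu>0$ and $0<\varepsilon\le1$, it reaches $\operatorname{dist}(x_k,S)\le\varepsilon R$ in $O(\delta^{-2}(L/\mu)\log(2/\varepsilon))$ steps.

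## 3. Lower Bounds

The following bounds hold for every sequence of the form (2), even if its steps are chosen with full knowledge of $g$.

**Theorem 10.** *Let $0<\delta\le1/4$, $0<\mu\le L$, and $R>0$. In each case below there are a linear monotone map with $\mu\|x\|\le\|g(x)\|\le L\|x\|$ and a point with $\|x_0\|=R$ for which the stated bound holds.*

(i) *In dimension four, every sequence (2) with a constant base step satisfies*

$$\|x_k\|\ge\frac R{\sqrt2}\exp(-6\delta^2\mu k/L).$$

(ii) *Suppose that $L/\mu=2^N$ for an integer $N\ge1$ and that $\delta N\le1/60$. In dimension $2N+2$, every sequence (2) with arbitrary real base steps satisfies*

$$\|x_k\|\ge R\exp(-61\delta^2\mu k/L).$$

*Proof.* We use direct sums of the plane maps $(s_1,s_2)\mapsto\sigma(s_2,-s_1)$ and call $\sigma$ the frequency. Put $t=|h_k|\sigma$. After a step with multipliers $d,d'$, the squared norm of such a block is

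$$s_1^2+s_2^2+2h_k\sigma(d'-d)s_1s_2+t^2(d^2s_2^2+d'^2s_1^2)\ge\big(1-2\delta t+\tfrac12t^2\big)(s_1^2+s_2^2).$$

Let $\ell(t)=\log(1-2\delta t+t^2/2)$. The argument of the logarithm is always at least $7/8$. It is at most $3$ for $t\le2$ and at least $2$ for $t\ge2$. Using $\log(1+s)\ge s/(1+s)$, we get

$$\ell(t)\ge-3\delta t\ \ (t\ge0),\qquad\ell(t)\ge\tfrac16t^2-3\delta t\ \ (0\le t\le2),\qquad\ell(t)\ge\log2\ \ (t\ge2).\tag{22}$$

(i) Take two blocks with frequencies $L$ and $\mu$, each of initial norm $R/\sqrt2$. If $|h|L\ge4\delta$, the first block never shrinks. Otherwise $\ell(|h|\mu)\ge-12\delta^2\mu/L$, and the second block gives the bound.

(ii) Take frequencies $\sigma_p=2^{-p}L$ for $0\le p\le N$, with weights

$$c_0=N,\qquad c_p=2^p\ \ (0<p<N),\qquad c_N=N2^N.$$

For $t\ge0$, put $t_p=2^{-p}t$, so that $\sum c_pt_p\le3Nt$. We claim that

$$\sum_pc_p\ell(t_p)\ge-122N\delta^2.\tag{23}$$

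If $t\le2$, then (22) bounds the sum below by $N(t^2/6-9\delta t)\ge-122N\delta^2$. If $t_N\ge2$, all terms are positive. In the remaining case, some $t_p$ lies in $[2,4)$, and its weight exceeds $t/4$. The sum is then at least $(t/4)\log2-9N\delta t\ge0$. This proves (23).

Let $\bar c=\sum c_p\ge N2^N$, and give block $p$ the initial squared norm $R^2c_p/\bar c$. Jensen's inequality and (23) give

$$\frac{\|x_k\|^2}{R^2}\ge\sum_p\frac{c_p}{\bar c}\exp\Big(\sum_{l<k}\ell(|h_l|\sigma_p)\Big)\ge\exp(-122\delta^22^{-N}k).\qquad\square$$

Part (i) matches the linear rate of Theorem 9 up to absolute constants. For a given $k\ge\delta^{-2}$, the choice $\mu=L/(\delta^2k)$ gives

$$\|g(x_k)\|\ge\frac{LR}{600\,\delta^2k}.$$

Hence, for $n\ge4$ and $k\ge\delta^{-2}$, the best worst-case residual of (2) with constant base step is $\Theta(LR/(\delta^2k))$. Part (ii) shows that, when the spread is small relative to $1/\log(L/\mu)$, neither long nor negative base steps improve the order of the linear rate.

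*Remark 11.* Both separate coordinates and feedback are needed. If two fixed coordinates always share a step size, a rotation in their plane never shrinks. If nonnegative steps are fixed in advance, each iteration matrix for a rotation has determinant at least one, so some starting point fails; this argument is given in [12].

## 4. Applications

### 4.1. Gradient Descent-Ascent

Let $\mathcal L(u,v)$ be continuously differentiable, convex in $u$, and concave in $v$. Then $g=(\nabla_u\mathcal L,-\nabla_v\mathcal L)$ is monotone, and (2) is simultaneous gradient descent-ascent. Theorems 2 and 9 give the following.

**Corollary 12.** *If $\mathcal L$ has a saddle point, gradient descent-ascent with the positive coordinatewise steps of Algorithm 1 converges to one. If $\nabla\mathcal L$ is also $L$-Lipschitz, the steps of Algorithm 3 with $h=2^{-18}\delta/L$ give $\|\nabla\mathcal L(u_k,v_k)\|=O(LR/(\delta^2k))$.*

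One adaptive positive step per player would not suffice. For $\mathcal L=\langle u,v\rangle$ on $\mathbb R^2\times\mathbb R^2$,

$$\det[u-\alpha v,\ v+\beta u]=(1+\alpha\beta)\det[u,v].$$

So no choice of $\alpha_k,\beta_k\ge0$ brings linearly independent $u_0,v_0$ to the origin.

### 4.2. Complementarity and $\ell_1$-Regularized Problems

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and consider

$$x\ge0,\qquad\Phi(x)\ge0,\qquad\langle x,\Phi(x)\rangle=0.\tag{24}$$

In [9], $\ell_1$-regularized least squares is put in this form with affine $\Phi$ and solved through $\min\{x,\Phi(x)\}=0$. That equation need not be monotone. For the $1\times1$ data matrix $(3)$, its Jacobian on an open set is $\left(\begin{smallmatrix}9&-9\\0&1\end{smallmatrix}\right)$, whose quadratic form is negative at $(1,2)$. We use instead the augmented Lagrangian map (compare [18])

$$g(x,\lambda)=\big(\Phi(x)+\pi,\ \lambda-\pi\big),\qquad\pi=\min\{x+\lambda,0\}.\tag{25}$$

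**Corollary 13.** *Suppose that (24) is solvable. Algorithm 1 applied to (25) converges to a pair $(x,-\Phi(x))$ with $x$ solving (24). If $\Phi$ is $L_\Phi$-Lipschitz, Theorem 9 applies with $L=L_\Phi+3$. If $\Phi$ is affine, it applies with some $\mu>0$.*

*Proof.* The equation $\lambda=\pi$ means $\min\{x,-\lambda\}=0$, so the zeros of (25) are the stated pairs. With $\Delta$ denoting the difference between two points,

$$\langle\Delta g,(\Delta x,\Delta\lambda)\rangle=\langle\Delta\Phi,\Delta x\rangle+\langle\Delta\pi,\Delta x+\Delta\lambda-\Delta\pi\rangle+\|\Delta\pi-\Delta\lambda\|^2.$$

The middle term is nonnegative because $\min\{s,0\}$ and $s-\min\{s,0\}$ are nondecreasing. Thus $g$ is monotone.

The map $(x,\lambda)\mapsto(\pi,-\pi)$ is $2$-Lipschitz, which gives the stated constant. If $\Phi$ is affine, $g$ is piecewise affine. Robinson's theorem [19] then bounds the distance to $S$ by a constant multiple of $\|g\|$ wherever $\|g\|$ is sufficiently small. Since $\Omega$ is bounded, (18) follows for some $\mu>0$. □

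## 5. Conclusion

For solvable monotone equations, an arbitrarily small adaptive variation among positive coordinate step sizes can replace the correction step. Continuity suffices for convergence. With a known Lipschitz constant and a constant base step, the optimal order is attained at the sharp price $\delta^{-2}$.

The rules here differ from the spectral quotients of [9], so our theorems do not establish convergence of the relaxed variants tested there. We also do not claim that the distance to $S$ decreases at every step. The constants were chosen to keep the proofs short, and finding practical parameter values remains open.

## Appendix

### Proof of Lemma 5

(i) If $t=0$, then $u=0$ and $\Psi=r^2/3$, and the claim is immediate. Otherwise homogeneity reduces it to $t=1$. Put $H=\frac23r-\varphi\Psi_r$. Direct integration gives the following values at $(1,r)$.

| Range | $\varphi$ | $P$ | $\Psi_r$ | $H$ |
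|---|---|---|---|---|
| $r\le-1$ | $2$ | $1$ | $2r/3$ | $-2r/3$ |
| $-1\le r\le0$ | $1-r$ | $\frac12(1-r)^2-r^2$ | $-1-r/3$ | $1-r^2/3$ |
| $0\le r\le3$ | $1-r$ | $\frac12(1-r)^2-r^2/3$ | $r-1$ | $(1-r)^2+2r/3$ |
| $r\ge3$ | $-2$ | $-1$ | $2r/3$ | $2r$ |

The formulas agree at the endpoints, so $\Psi_r$ exists and is $1$-Lipschitz in $r$. With $M=\max\{1,|r|\}$, every row has $H\ge M/2$ and $|\Psi_r|\le M$. Therefore

$$u\Psi_r-\tfrac23r\le-H+\tfrac14|\Psi_r|\le-M/4.$$

(ii) Changing $r$ to $r+\beta$ increases $\Psi$ by at most $\beta\Psi_r(t,r)+\beta^2/2$. Then changing $t$ to $t+\alpha$ increases it by at most

$$\alpha\varphi(t,r+\beta)+\alpha^2\le\alpha\varphi(t,r)+|\alpha\beta|+\alpha^2.$$

(iii) Write $[r]=\operatorname{clip}(r;3|t|)$ and $\lambda=\tau/(\tau+\theta)$. Then $|[r']-[\lambda r]|\le9|t|/(4\tau)$. The difference $|[\lambda r]-[r]|$ vanishes if $\lambda|r|\ge3|t|$. Otherwise it is at most $(1-\lambda)|r|\le3\theta|t|/\tau$. Hence $|[r']-[r]|\le3|t|/\tau$.

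For $|s|\le|t|$ we have $\varphi(s,r)=\varphi(s,[r])$, and so $|\varphi(s,r')-\varphi(s,r)|\le3|t|/\tau$. Taking $s=t$ gives the first bound, and integrating from $0$ to $t$ gives the second. □
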